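# Nonexpansive Retracts and Zero Sets of m-Accretive Operators in $W^{1,p}$, $p\notin 2\mathbb N$, Are Affine up to an $\ell_p$-Summand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be the real space $W^{1,p}(\Omega)$ or $W^{1,p}_0(\Omega)$ with one of the usual norms $(\int|u|^p+|\nabla u|^p)^{1/p}$, where $\Omega\subset\mathbb R^d$ is open and $1<p<\infty$ is not an even integer. We prove that the nonexpansive retracts of $E$ are exactly the translates of sets $V+K$. Here $V$ is the range of a contractive linear projection, and $K$ is a nonexpansive retract of the closed span of disjointly supported functions on whose supports $V$ vanishes. Every nonempty common zero set of countably many m-accretive operators has this form. Consequently, no proper nonexpansive retract has a dense affine hull. On a bounded Lipschitz domain, a nonexpansive self-mapping of $W^{1,p}(\Omega)$ which fixes $0$, $1$ and the coordinate functions is the identity. An example shows that the theorem can fail for $p=4$.

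**Keywords:** accretive operator; zero point; sunny nonexpansive retraction; contractive projection; Sobolev space.

**AMS Subject Classification:** 47H06; 47H09; 46E35; 46B04.

## 1 Introduction

The proximal point algorithm of Martinet [11] and Rockafellar [18] finds a zero of a monotone operator by iterating its resolvents. Moudafi [13] and Xu [20] obtained strong convergence for nonexpansive mappings by mixing in a contraction $f$. In a uniformly smooth Banach space, the limit solves $q=Q_Ff(q)$, where $Q_F$ is the sunny nonexpansive retraction onto the solution set $F$.

In 2016, Promluang, Sitthithakerngkiet and Kumam [15] studied the scheme
$$x_{n+1}=\alpha_{n,0}f(x_n)+\sum_{i=1}^\infty\alpha_{n,i}S_nJ^{A_i}_{r_n}x_n+e_n$$
for countable families of inverse strongly accretive operators $A_i$ and nonexpansive mappings $S_n$, assuming a weakly continuous duality mapping. They name $L_p$, $\ell_p$ and the Sobolev spaces as the intended settings. Other methods, such as that of Aoyama, Iiduka and Takahashi [2], require the constraint set to be a sunny nonexpansive retract. To know which problems this theory can express in a Sobolev space, one must know the nonexpansive retracts of that space.

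In a Hilbert space they are all the nonempty closed convex sets. In $L_p$, Andô [1] described the linear ones by conditional expectations. Nonlinear ones were studied by Bruck [4, 5], Beauzamy and Maurey [3] and, in $\ell_p$, Davis and Enflo [7]; see the survey [16]. The recent preprint [9] proves rigidity theorems for accretive mappings under compactness hypotheses. For Sobolev spaces there are results on isometries [8], but we know of no structure theorem for retracts.

In this paper we show that, in first-order Sobolev spaces with $p$ not an even integer, nonlinearity of a retract is confined to a span of disjointly supported functions. In particular, if a retract contains $q$, $q+u$ and $q+v$ with $u\nabla v\ne v\nabla u$ almost everywhere, then it is an infinite-dimensional affine subspace and its sunny nonexpansive retraction is affine. The main theorem holds in every dimension and needs no regularity of the domain.

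Two ideas are borrowed. Lemma 3 uses the Fourier argument behind the equimeasurability theorem of Plotkin [14] and Rudin [19]; extension theorems of this kind for projections are due to Fu, Guo and Li [10]. Testing a Lipschitz mapping with small, steep perturbations is in the spirit of Matkowski's theorem on superposition operators [12].

## 2 Preliminaries

Throughout Sections 2 and 3, $\Omega\subset\mathbb R^d$ is nonempty and open, $1<p<\infty$ is **not an even integer**, and $E$ is the real space $W^{1,p}(\Omega)$ or $W_0^{1,p}(\Omega)$ with
$$\|u\|^p=\int_\Omega|u|^p\,d\xi+\int_\Omega\int_{\mathbb S}|\theta\cdot\nabla u|^p\,d\sigma(\theta)\,d\xi. \tag{2.1}$$
Here $\sigma$ is a finite measure on the unit sphere $\mathbb S$ whose support spans $\mathbb R^d$. Suitable choices make the inner integral $\sum_i|\partial_iu|^p$ or the Euclidean $|\nabla u|^p$.

Give $X=\Omega\times(\{0\}\cup\mathbb S)$ the measure $m=d\xi\otimes(\delta_0+\sigma)$. The *jet* of $u$ is
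$$\hat u(\xi,0)=u(\xi),\qquad \hat u(\xi,\theta)=\theta\cdot\nabla u(\xi).$$
This embeds $E$ isometrically in $L^p(X)$, so $E$ is uniformly convex and uniformly smooth. With $J(t)=|t|^{p-2}t$, the duality mapping of gauge $t^{p-1}$ is $\langle x,Ju\rangle=\int\hat x\,J(\hat u)\,dm$.

Functions on $\Omega$ are also regarded as functions on $X$, independent of the second variable. Thus $u$ and $\hat u$ are different functions on $X$. Relations between functions or sets hold almost everywhere, uncountable unions are essential unions, and the support of $u$ is $\{u\ne0\}$.

We use three standard facts.

- **(F1)** Elements of $E$ which agree on a measurable set have equal gradients there. A quotient $g=v/u$ obeys the usual rules of differentiation on $\{u\ne0\}$, and its distribution on $\{\nabla g\neq0\}$ is absolutely continuous. These statements follow from absolute continuity on lines.
- **(F2)** Weak convergence in $E$ implies convergence in $L^p_{\rm loc}(\Omega)$.
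- **(F3)** A Lipschitz function of finitely many elements of $E$, vanishing at the origin, belongs to $E$.

Let $\mathcal G$ be the set of smooth functions on $\mathbb R$ with compactly supported derivative. For $G\in\mathcal G$ and $g=v/u$, the function $uG(g)$, extended by zero, lies in $E$. On $\{u\neq0\}$ its jet is
$$G(g)\hat u+G'(g)(\hat v-g\hat u). \tag{2.2}$$

For a closed subspace $Y$ and $u\in Y$, let $R_u(Y)$ consist of the bounded functions $g$ on $\{u\ne0\}$ with $gu\in Y$. Put $\eta_g=\widehat{gu}-g\hat u$. This vanishes on $\Omega\times\{0\}$ and equals $u\,\theta\cdot\nabla g$ elsewhere. If $x,y\in E$ and $y=G(g)x$ on $\{u\ne0\}$, with $G$ smooth, then
$$\hat y=G(g)\hat x+G'(g)(x/u)\eta_g\quad\text{on }\{u\ne0\}. \tag{2.3}$$

A *retract* means a nonempty set onto which there is a nonexpansive retraction from $E$.

**Lemma 1.** [4, 5, 17] *A nonempty set $C\subset E$ is a retract if and only if it is the fixed point set of a nonexpansive self-mapping of $E$. It is then closed and convex and admits a sunny nonexpansive retraction $Q$. The point $Qx$ is the unique $c\in C$ with*
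$$\langle x-c,J(k-c)\rangle\le0,\quad\forall k\in C. \tag{2.4}$$
*A nonempty countable intersection of retracts is a retract.*

If a retract is a linear subspace $Y$, then (2.4) says that $x-Qx$ annihilates $J(Y)$. Hence $Q$ is linear. For $c\in C$, write $T_C(c)=\overline{\bigcup_{\lambda>0}\lambda(C-c)}$.

**Lemma 2.** *(i) If $C$ is a retract, so are $T_C(c)$ and $\overline{\rm span}(C-C)$.*

*(ii) Let the retract $T$ be a cone with vertex $0$ and sunny nonexpansive retraction $Q$. Put*
$$Y=\overline{T-T},\quad Y'=T\cap(-T),\quad N=Y\cap Q^{-1}(0),\quad Z=Y\cap\ker P',$$
*where $P'$ is the contractive projection onto $Y'$. Then $N$ spans a dense subspace of $Z$.*

*(iii) For $x\in Y$ put $T_x=T_T(Qx)$ and $Y_x=T_x\cap(-T_x)$, and let $P_x$ be the contractive projection onto $Y_x$. Then $T\subset T_x\subset Y$, $x-Qx\in N$ and $Qx=P_xx$.*

*Proof.* (i) The sets $\lambda(C-c)$ are increasing retracts. A pointwise weak limit of their retractions along an ultrafilter, as $\lambda\to\infty$, is a nonexpansive retraction onto $T_C(c)$. If $c$ is a convergent convex combination, with positive coefficients, of a dense sequence in $C$, then $T_C(c)=\overline{\rm span}(C-C)$.

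(iii) The cone $T_x$ contains $T$ and $\pm Qx$. By (2.4), $\langle x-Qx,Jk\rangle\le0$ for $k\in T_x$, with equality for $k\in Y_x$. The assertions follow.

(ii) Clearly $N\subset Z$. Every functional on $Y$ is the restriction of some $Jw$ with $w\in Y$. If it vanishes on $N$, then (iii) gives $\langle w-Qw,Jw-JQw\rangle=0$, so $w\in T$. Likewise $-w\in T$. Thus $w\in Y'$, and $Jw$ vanishes on $Z$. $\square$

Given a closed subspace $Y$, choose $u_0\in Y$ whose jet $\rho_0$ has maximal support. Let $\Sigma_Y$ be the $\sigma$-algebra on $\{\rho_0\ne0\}$ generated by the ratios $\hat y/\rho_0$, $y\in Y$. Let $\mathbb E_Y$ be the corresponding conditional expectation for $|\rho_0|^pm$. Then
$$\Pi_Ya=\rho_0\,\mathbb E_Y(a/\rho_0)$$
is a contractive projection on $L^p(X)$. Its range $L_Y$ contains the jets of $Y$, and $\Pi_Y(\psi\rho)=(\mathbb E_Y\psi)\rho$ for $\rho\in L_Y$ and bounded $\psi$. Both $\Sigma_Y$ and $L_Y$ increase with $Y$.

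**Lemma 3.** *If $\langle z,Jy\rangle=0$ for all $y\in Y$, then $\Pi_Y\hat z=0$. Hence $\int\psi\hat zJ(\rho)\,dm=0$ for $\rho\in L_Y$ and bounded $\Sigma_Y$-measurable $\psi$. In particular, if $Y$ is the range of a contractive projection $P$, then*
$$\widehat{Px}=\Pi_Y\hat x,\qquad Y=\{x\in E:\hat x\in L_Y\}.$$

*Proof.* Fix $y\in Y$ and let $\nu$ be the image of $\hat zJ(\rho_0)m$ under $\hat y/\rho_0$. This signed measure has a finite absolute moment of order $p-1$, and $\int J(t+s)\,d\nu(t)=0$ for all $s$.

Away from zero, the Fourier transform of $J$ is a nonzero constant times $\sin(\pi p/2)|\tau|^{-p}\operatorname{sgn}\tau$. So every function with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$ is a convolution of $J$ with a Schwartz function. By Fubini's theorem, $\nu$ annihilates it. The Fourier transform of $\nu$ therefore vanishes off zero, and by continuity everywhere.

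Thus $\int e^{\mathrm i\hat y/\rho_0}\hat zJ(\rho_0)\,dm=0$ for every $y$ in the linear space $Y$. It follows that $\hat zJ(\rho_0)m$ vanishes on $\Sigma_Y$. For the last statement take $z=x-Px$. $\square$

Ratios of *jets* are $\Sigma_Y$-measurable by definition. The next lemma says that ratios of *values* are measurable too.

**Lemma 4.** *Let $Y$ be the range of a contractive projection $P$, and let $u,v\in Y$.*

*(i) The function $g=v/u$, with values in $\mathbb R\cup\{\infty\}$, is $\Sigma_Y$-measurable on $X_*=\{(\hat u,\hat v)\ne(0,0)\}$.*

*(ii) We have $uG(v/u)\in Y$ for $G\in\mathcal G$. The space $R_u(Y)$ is an algebra, stable under composition with smooth functions, and $\eta_g\in L_Y$ for $g\in R_u(Y)$.*

*(iii) Let $g\in R_u(Y)$ and $x=hu$ with $h\in R_u(E)$. Then $P(gx)=gPx$ on $\{u\ne0\}$, and $|Px|\le\|h\|_\infty|u|$ on $\{\eta_g\ne0\}$.*

*Proof.* By (F1), $(u,v)\ne(0,0)$ on $X_*$. For $\zeta\in X_*$, let $\mu_\zeta$ be the regular conditional probability given $\Sigma_Y$. Let $\Lambda_\zeta$ be the law of $g$ under $\mu_\zeta$, restricted to $\mathbb R$. Write $\Lambda_\xi=\Lambda_{(\xi,0)}$ and $v_a=v-au$. For all but countably many $a$ we have $\{\hat v_a\ne0\}=X_*$. Fix a countable dense set $D$ of such $a$.

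(1) *The atoms of $\Lambda_\xi$ form the set $\{g(\xi)\}\cap\mathbb R$.* On $\Omega\times\{0\}$, $g$ equals the $\Sigma_Y$-measurable function $\hat v/\hat u$. This layer has positive $\mu_{(\xi,0)}$-measure for almost every $\xi$ in question. So $g(\xi)$ is an atom if it is finite.

Conversely, let $\chi\in C_c^\infty(\mathbb R)$. The real and imaginary parts of $u\chi(g)e^{\mathrm i\lambda g}/(\mathrm i\lambda)$ tend weakly to zero as $|\lambda|\to\infty$. Apply $P$. By (F2), (2.2) and Lemma 3,
$$\int\chi(r)\frac{v(\xi)-ru(\xi)}{|u(\xi)|+|v(\xi)|}\,e^{\mathrm i\lambda r}\,d\Lambda_\xi(r)\longrightarrow0$$
boundedly and locally in measure. By Wiener's theorem, the mean square in $\lambda$ of a Fourier–Stieltjes transform is the sum of the squared masses of its atoms. Hence every atom $r$ satisfies $v(\xi)=ru(\xi)$.

(2) *Assertion (i) holds if $|v|\le M|u|$.* Fix $a\in D$, and put $O=\{u\ne0,\ g>a\}$ and $\pi=\mathbb E_Y1_O$. By (F3), $1_Ov_a\in E$. If $w\in E$ and $|w|\le|v_a|$, then $1_Ow$ is the truncation of $w$ at $\pm|1_Ov_a|$. So it belongs to $E$, and its jet is $1_O\hat w$.

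Repeatedly applying $w\mapsto P(1_Ow)$ shows that each $\pi^l\hat v_a$ is the jet of an element of $Y$. By bounded limits, the same holds for $1_{\{\pi\le b\}}\hat v_a$. That element is $1_{\{\pi(\cdot,0)\le b\}}v_a$, whose jet is $1_{\{\pi(\cdot,0)\le b\}}\hat v_a$ by (F1). Therefore $\pi(\xi,\theta)=\pi(\xi,0)$ on $X_*$.

Varying $a$ gives $\Lambda_{(\xi,\theta)}=\Lambda_\xi$. By (1), $g(\xi)$ is the unique atom of $\Lambda_{(\xi,\theta)}$, so $g$ is $\Sigma_Y$-measurable.

(3) *The general case.* For $s>0$, the jet of $s\arctan(v_a/s)$ is $\kappa_{a,s}\hat v_a$. With $\tau=v_a(\xi)/s$, the multiplier is
$$\kappa_{a,s}(\xi,0)=\frac{\arctan\tau}{\tau},\qquad\kappa_{a,s}(\xi,\theta)=\frac1{1+\tau^2},$$
both equal to $1$ at $\tau=0$. Thus
$$P\big(s\arctan(v_a/s)\big)=r_{a,s}v_a,\qquad r_{a,s}(\xi)=\int\kappa_{a,s}\,d\mu_{(\xi,0)}\in[0,1].$$
By (2), $r_{a,s}$ is $\Sigma_Y$-measurable on $X_*$ for $a\in D$. It is continuous in $a$ and decreases to $\Lambda_\xi(\{a\})$ as $s\downarrow0$. By (1) and compactness,
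$$g(\xi)\in[b,c]\iff\inf_{s>0}\max_{a\in[b,c]}r_{a,s}(\xi)>0.$$
This proves (i).

Now (ii) follows from (i), (2.2) and Lemma 3, products being obtained from squares. In (iii), $\widehat{gx}=g\hat x+h\eta_g$. Hence
$$\widehat{P(gx)}=g\widehat{Px}+(\mathbb E_Yh)\eta_g\quad\text{on }\{\hat u\ne0\}\cup\{\eta_g\ne0\}.$$
On $\Omega\times\{0\}$ this is the first assertion. Comparison with (2.3) then gives $Px/u=\mathbb E_Yh$ on $\{\eta_g\ne0\}$. $\square$

**Lemma 5.** *Let $Y$ be the range of a contractive projection and let $z\in Y$. The support of $z$ has an at most countable partition $(O_i)$ such that $1_{O_i}z\in Y$, and $y/z$ is constant on each $O_i$ whenever $y\in Y$ and $z\nabla y=y\nabla z$.*

*Proof.* The set $\{g\in R_z(Y):\eta_g=0\}$ is a unital algebra closed under bounded almost everywhere limits. So it is $L^\infty(\mathcal O)$ for a $\sigma$-algebra $\mathcal O$. It contains $G(y/z)$ for $G\in\mathcal G$ and the stated $y$.

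If $\mathcal O$ had a nonatomic part, take a Rademacher sequence $g_l$ on that part for the measure $|z|^pd\xi$. Then $g_lz\rightharpoonup0$ in $E$, while $|g_lz|$ is a fixed nonzero function. This contradicts (F2). Let the $O_i$ be the atoms of $\mathcal O$. $\square$

Finally, put
$$\Gamma(Y)=\bigcup_{u,v\in Y}\{u\hat v\ne v\hat u\}\subset X.$$
If $Y$ is the range of a contractive projection and $u\in Y$, Lemma 4(ii) gives
$$\Gamma(Y)\cap\{u\ne0\}=\bigcup_{g\in R_u(Y)}\{\eta_g\ne0\}. \tag{2.5}$$

## 3 Main Result

**Theorem 1.** *Let $\Omega\subset\mathbb R^d$ be open, let $1<p<\infty$ not be an even integer, and let $E$ be $W^{1,p}(\Omega)$ or $W_0^{1,p}(\Omega)$ with the norm (2.1). A nonempty set $F\subset E$ is a nonexpansive retract of $E$ if and only if*
$$F=q+V+K, \tag{3.1}$$
*where $q\in E$ and:*

*(a) $V$ is the range of a contractive linear projection on $E$;*

*(b) $(e_i)$ is an at most countable, possibly empty, family of unit vectors with disjoint supports, on which all elements of $V$ vanish;*

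*(c) $K$ is a nonexpansive retract of $W=\overline{\rm span}(e_i)$, a space isometric to $\ell_p$ or $\ell_p^n$.*

*Moreover, $V$ can be chosen to be either $\{0\}$ or infinite-dimensional.*

*Proof.* Steps 1–6 concern an arbitrary retract $T$ which is a cone, with the notation of Lemma 2. Once proved, each step may also be applied to the cones $T_x$, which span the same space $Y$. The aim is to show that $z\nabla y=y\nabla z$ for all $z\in Z$ and $y\in Y$. Step 7 deduces the theorem.

**Step 1.** We localize (2.4). Let $\rho\in L_{Y'}$, let $\psi\ge0$ be bounded and $\Sigma_{Y'}$-measurable, and let $\chi$ be bounded, continuous and nondecreasing. We claim that
$$\int\psi\,\chi(\hat k/\rho)\,\hat z\,J(\rho)\,dm\le0,\quad\forall z\in N,\ k\in T. \tag{3.2}$$
Write $\mu=\psi|\rho|^pm$ and $x^*=\hat x/\rho$, and let $\Psi'=\chi$. For $t\ge0$ put
$$x_t=k+tz,\quad c_t=Qx_t,\quad z_t=x_t-c_t,\quad\varphi(t)=\int\Psi(c_t^*)\,d\mu.$$
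Since $Q(tz)=0$, we have $\|c_t\|\le\|k\|$, so $\varphi$ is bounded.

The Lipschitz curve $z_t$ is differentiable almost everywhere. Fix such a point $t>0$ and let $y\in c_t+Y'\subset T\cap Y_{x_t}$. The function $s\mapsto\langle z_s,Jy\rangle$ is nonpositive and vanishes at $t$. Hence $\langle\dot z_t,Jy\rangle=0$. By homogeneity and continuity, this holds for all $y\in\mathbb Rc_t+Y'$. Lemma 3 for this subspace gives $\int\chi(c_t^*)\dot z_t^*\,d\mu=0$. Therefore
$$\varphi'(t)=\int\chi(c_t^*)z^*\,d\mu,$$
first almost everywhere and then everywhere by continuity.

Lemma 3 for $Y_{x_t}$ gives $\int\chi(c_t^*)z_t^*\,d\mu=0$. By convexity of $\Psi$,
$$t\varphi'(t)=\int\chi(c_t^*)(c_t^*-k^*)\,d\mu\ge\varphi(t)-\varphi(0).$$
Thus $(\varphi(t)-\varphi(0))/t$ is nondecreasing and tends to $0$ at infinity. So $\varphi'(0)\le0$, which is (3.2).

For $x,x'\in Y$, apply (3.2) to the cone $T_x$ with $z=x-Qx$ and $k=Qx'-Qx$. Interchange $x$ and $x'$, add, and let an odd $\chi$ tend to the sign function. We obtain
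$$\int|\widehat{Qx}-\widehat{Qx'}|\,|\rho|^{p-1}dm\le\int|\hat x-\hat x'|\,|\rho|^{p-1}dm. \tag{3.3}$$

**Step 2.** We show that
$$\hat z=0\ \text{ on }\Gamma(Y'),\quad\forall z\in Z, \tag{3.4}$$
$$P'(hu)=hu\ \text{ on }\Gamma(Y')\cap\{u\ne0\},\quad\forall u\in Y',\ h\in R_u(Y). \tag{3.5}$$
By (2.5), we may fix $u\in Y'$ and $g\in R_u(Y')$ and work on $B=\{\eta\ne0\}$, where $\eta=\eta_g$. Write $R=R_u(Y)$.

**Step 2.1.** Let $x\in uR$ and $\lambda\in\mathbb R$. On $X_0=\{\hat u\ne0,\ \eta=0\}$, the jet of $e^{\lambda g}x$ is $e^{\lambda g}\hat x$. For an interval $I$ and $a\in I$, apply (3.3) to $e^{\lambda g}x$ and $e^{\lambda a}x$ with $\rho=1_{X_0}1_I(g)\hat u$. The mapping $Q$ is positively homogeneous. Summing over partitions of the range of $g$ with mesh tending to zero gives
$$Q(e^{\lambda g}x)=e^{\lambda g}Qx\quad\text{on }\{u\ne0\}.$$

**Step 2.2.** Put $z=x-Qx$. By Step 2.1 and (2.3), some element of $N$ has jet $e^{\lambda g}(\hat z+\lambda(z/u)\eta)$ on $B$. Apply (3.2) to it with $\rho=\eta$ and weight $\psi e^{-\lambda g}$. Since $\lambda$ is arbitrary,
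$$\int\psi\,\chi(\hat k/\eta)\,(z/u)\,|\eta|^p\,dm=0,\quad\forall k\in T.$$
Lemma 4(iii), applied to $P_x$, shows that $z/u$ is bounded on $B$. So we may let $\chi$ tend to the identity. By linearity,
$$\int\psi\,(z/u)\,\hat y\,J(\eta)\,dm=0$$
for all $y\in Y$ and all bounded $\Sigma_{Y'}$-measurable $\psi$.

For $h\in R$ we have $\widehat{ghu}-g\widehat{hu}=h\eta$, and $g$ is $\Sigma_{Y'}$-measurable on $B$. Hence $\int(z/u)h|\eta|^pdm=0$. Take $h=G(z/u)$, where $G\in\mathcal G$ and $rG(r)>0$ for $r\ne0$. Then $z=0$ on $B$. By (F1), $\widehat{Qx}=\hat x$ on $B$ for every $x\in uR$.

**Step 2.3.** Now let $z\in N$ be arbitrary. Choose $G_l\in\mathcal G$ equal to the identity on $[-l,l]$ and put $k_l=Q(uG_l(z/u))$. By Step 2.2, $\hat k_l\to\hat z$ pointwise on $B$. Then (3.2) and dominated convergence give
$$\int\arctan(\hat z/\eta)\,(\hat z/\eta)\,|\eta|^p\,dm\le0.$$
So $\hat z=0$ on $B$, and Lemma 2(ii) yields (3.4).

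For $w=hu$, both $z=w-P'w$ and $gw-P'(gw)$ lie in $Z$. The latter equals $gz$ on $\{u\ne0\}$ by Lemma 4(iii). Both jets vanish on $B$, so (2.3) gives $z=0$ on $B$. This is (3.5).

**Step 3.** We prove the following principle.

*Let $B\subset\Gamma(Y)$ and let $b$ be measurable on $B$. Suppose that for each $x\in Y$ there is a set $S(x)\subset B$ with*
$$\widehat{Qx}=\hat x\ \text{ on }S(x),\qquad\widehat{Qx}=b\,Qx\ \text{ on }B\setminus S(x). \tag{3.6}$$
*Suppose also that every sequence of indicators $1_{S(x_l)}$ has an almost everywhere convergent subsequence. Then $\hat z=0$ on $B$ for every $z\in Z$.*

The sets $\{\hat k\ne bk\}$, $k\in T$, cover $B$. Otherwise $\hat y=by$ for all $y\in Y$ on a nonnull part of $\Gamma(Y)$, which is impossible. Decomposing $B$ countably, we may therefore assume that:

- $B$ lies over a compact subset of $\Omega$, and $b$ is bounded;
- $\hat k\ne bk$ on $B$ for a fixed $k\in T$;
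- $\eta=\eta_g\ne0$ on $B$ for fixed $u\in Y$ and $g\in R_u(Y)$.

Put $w_l=u\sin(lg)/l\in Y$. Then $\hat w_l=\cos(lg)\eta+o(1)$ in $L^p$. By (F1) and the Riemann–Lebesgue lemma, $\cos(lg)\to0$ and $\cos^2(lg)\to\frac12$ weak* on $B$.

Fix $x\in Y$ and $\varepsilon>0$, and put $x_s=k+s(x-k)$. Along a subsequence, for all rational $s\in[0,1]$,
$$Q(x_s+\varepsilon w_l)\rightharpoonup c_s,\qquad1_{S(x_s+\varepsilon w_l)}\to1_{S_s}.$$
By (3.6) and (F2), the jet of $Q(x_s+\varepsilon w_l)$ equals
$$\hat c_s+\varepsilon1_{S_s}\cos(lg)\eta+o(1)\quad\text{in }L^p(B),$$
where $\hat c_s=\hat x_s$ on $S_s$ and $\hat c_s=bc_s$ on $B\setminus S_s$.

Subtract these expressions for $s$ and $t$, multiply by $\cos(lg)$ and take weak limits. Nonexpansiveness gives
$$(\varepsilon/2)^p\int_{S_s\triangle S_t}|\eta|^p\,dm\le|s-t|^p\|x-k\|^p.$$
Since $p>1$, subdividing $[0,1]$ shows that $S_0=S_1$. Call this set $S^\varepsilon$.

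As $\|c_s-Qx_s\|=O(\varepsilon)$, the cases $s=0$ and $s=1$ give
$$\|\hat k-bk\|_{L^p(B\setminus S^\varepsilon)}=O(\varepsilon),\qquad\|\hat x-\widehat{Qx}\|_{L^p(S^\varepsilon)}=O(\varepsilon).$$
The first estimate forces $m(B\setminus S^\varepsilon)\to0$. The second then gives $\widehat{Qx}=\hat x$ on $B$. Take $x\in N$ and use Lemma 2(ii).

**Step 4.** Fix $u\in Y'$. We show that the jets of $Z$ vanish on $B=\Gamma(Y)\cap\{u\ne0\}$.

Take $b=\hat u/u$ and $S(x)=B\cap\Gamma(Y_x)$. The first part of (3.6) is (3.4) for $T_x$. The second holds because $\hat y=by$ on $B\setminus S(x)$ for every $y\in Y_x$.

For the subsequence condition it suffices to show that every weak* limit $\phi$ of indicators $1_{S(x_l)}$ is an indicator, since the convergence is then local in measure. Let $w\in uR_u(Y)$ and $y_l=P_{x_l}w$. By (3.5) for $T_{x_l}$, we have $y_l=w$ on $S(x_l)$. Therefore
$$\hat y_l-by_l=1_{S(x_l)}(\hat w-bw)\quad\text{on }B.$$
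A weak cluster point $y$ of $(y_l)$ satisfies, by (F2),
$$\phi\,(y-w)=0,\qquad\hat y-by=\phi\,(\hat w-bw).$$
Where $\phi>0$ we have $y=w$, hence $\hat y=\hat w$ by (F1), and so $(1-\phi)(\hat w-bw)=0$. The sets $\{\hat w\ne bw\}$ cover $B$ by (2.5). Thus $\phi\in\{0,1\}$, and Step 3 applies.

**Step 5.** We show that the jets of $Z$ vanish on all of $B=\Gamma(Y)$.

Take $b=0$ and $S(x)=B\cap\bigcup_{u\in Y_x}\{u\ne0\}$. Step 4 for $T_x$ gives, for every $w\in Y$,
$$\widehat{P_xw}=1_{S(x)}\hat w\ \text{ on }B,\qquad P_xw=0\ \text{ on }B\setminus S(x).$$
With $w=x$ this is (3.6). Taking limits as in Step 4 now gives $(1-\phi)y=0$ and $\hat y=\phi\hat w$. By (F1), $\phi\hat w=0$ where $\phi<1$. The sets $\{\hat w\ne0\}$ cover $B$, so again $\phi\in\{0,1\}$ and Step 3 applies.

**Step 6.** We show that
$$z\nabla y=y\nabla z,\quad\forall z\in Z,\ y\in Y. \tag{3.7}$$
Fix $z\in Z$, with the partition $(O_i)$ of Lemma 5. Step 5 and the definition of $\Gamma(Y)$ have two consequences. First,
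$$\hat y=(y/z)\hat z\quad\text{on }\{\hat z\ne0\},\quad\forall y\in Y. \tag{3.8}$$
Second, $z\nabla z'=z'\nabla z$ for $z'\in Z$, so $z'/z$ is constant on each $O_i$.

Suppose that (3.7) fails on $O=O_i$, and put $e=1_Oz\in Y$. Then some $g\in R_e(Y)$ has nonzero gradient on a set of positive measure. For smooth $G$ put $y_G=P'(G(g)e)$. Since $G(g)e-y_G\in Z$, the quotient $y_G/z$ is constant on every other part of the partition. On $O$ it equals $G(g)-\ell(G)$, where $\ell$ is a linear functional.

Let $y_1$ and $a$ be $y_G$ and $\ell(G)$ for $G(r)=r$. Choose a bounded open interval $I$, not containing $a$, such that $\{g\in I,\ \nabla g\ne0\}$ has positive measure. Let $\chi$ be smooth, zero outside $I$, and positive and real analytic on $I$. Choose $(\alpha,\beta)\ne(0,0)$ so that
$$H(r)=\chi(r)(\alpha+\beta r),\qquad G(r)=(r-a)H(r)$$
satisfy $\ell(G)=0$.

Where $y_1\neq0$, the quotient $y_G/y_1$ equals $H(g)$ on $O$. On the other parts it takes values in a countable set $D$, to which we add $0$. The indicator $\psi$ of $\{\hat y_1\ne0,\ \hat y_G/\hat y_1\notin D\}$ is $\Sigma_{Y'}$-measurable. Lemma 3 and (3.8) give
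$$0=\int\psi\,\hat zJ(\hat y_1)\,dm=\int1_O1_{\{H(g)\notin D\}}J(g-a)\,|\hat z|^p\,dm.$$
The last integrand is supported where $g\in I$, so it has one sign. The set $I\cap H^{-1}(D)$ is countable, so by (F1) the integrand is nonzero on a set of positive measure. This contradiction proves (3.7).

**Step 7.** Let $F$ be a retract, translated so that $0\in F$, and put
$$Y=\overline{\rm span}\,F,\qquad W=\{z\in Y:z\nabla y=y\nabla z\ \text{ for all }y\in Y\}.$$
Apply Lemma 5 to an element of $W$ with maximal support and normalize its pieces. We obtain disjointly supported unit vectors $e_i\in Y$ such that every $y\in Y$ is a multiple of $e_i$ on the support of $e_i$. Hence $W=\overline{\rm span}(e_i)$ and $Y=V\oplus_pW$, where $V$ consists of the elements of $Y$ vanishing on these supports.

By Lemma 2(i), $Y$ is the range of a contractive projection, and therefore so is $V$. If $0\ne u\in V$, then $u\notin W$, so some $g\in R_u(Y)$ has nonzero gradient. The functions $uG(g)$ then span an infinite-dimensional subspace of $V$.

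For $c\in F$, apply Step 6 to $T=T_F(c)$. It gives $Z\subset W$. If $v\in V$ and $z=v-P'v$, then
$$\|v\|^p+\|z\|^p=\|P'v\|^p\le\|v\|^p.$$
So $z=0$, and $V\subset T_F(c)$ for every $c\in F$.

Now let $x\in F+V$ and $c=Q_Fx$. Then $x-c\in T_F(c)$, and (2.4) gives $\|x-c\|^p\le0$. Thus $F+V=F$, so $F=V+K$ with $K=F\cap W$. The $W$-component of $Q_F$ retracts $W$ nonexpansively onto $K$.

Conversely, assume (a)–(c). Let $P$ be the contractive projection onto $V$, and let $Q_K:W\to K$ be a nonexpansive retraction. By Lemma 3 and disjointness of supports,
$$\|Px\|^p+\sum_i|\langle x,Je_i\rangle|^p\le\|x\|^p.$$
Hence $x\mapsto Px+Q_K\big(\sum_i\langle x,Je_i\rangle e_i\big)$ is a nonexpansive retraction onto $V+K$. $\square$

The first consequence concerns constraint sets.

**Corollary 1.** *Let $E$ be as in Theorem 1 and let $F$ be a nonexpansive retract of $E$.*

*(i) If $F$ contains no line, in particular if it is bounded, then it lies in a translate of the closed span of disjointly supported functions.*

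*(ii) If the affine hull of $F$ is dense, then $F=E$. Thus balls of positive radius, half-spaces, the positive cone and nonempty proper obstacle sets $\{u\ge\psi\}$ are not nonexpansive retracts.*

*Proof.* In (i), $V=\{0\}$. In (ii), $V+W=E$. Test functions cannot all be proportional on a set of positive measure, so $W=\{0\}$. $\square$

The second concerns the common solution problem of [15].

**Corollary 2.** *Let $E$ be as in Theorem 1 and let $C$ be a nonexpansive retract of $E$, for example $C=E$. Let $A_i$, $i\in\mathbb N$, be accretive with $\overline{D(A_i)}\subset C\subset R(I+A_i)$, and let $S_n:C\to C$, $n\in\mathbb N$, be nonexpansive. If*
$$F=\bigcap_nFix(S_n)\cap\bigcap_iA_i^{-1}(0)\ne\emptyset,$$
*then $F$ has the form (3.1). If $F$ contains $q$, $q+u$ and $q+v$ with $u\nabla v\ne v\nabla u$ almost everywhere in $\Omega$, then $F$ is an infinite-dimensional affine subspace and $Q_F$ is affine.*

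*Proof.* The set $F$ is the intersection of the fixed point sets of $S_nQ_C$ and $(I+A_i)^{-1}Q_C$. So Lemma 1 and Theorem 1 apply. On the support of any $e_i$, both $u$ and $v$ would be multiples of $e_i$. Hence $W=\{0\}$. $\square$

**Corollary 3.** *Let $\Omega$ be a bounded Lipschitz domain and let $E=W^{1,p}(\Omega)$ be as in Theorem 1. A nonexpansive mapping $S:E\to E$ which fixes the $d+2$ functions $0,1,\xi_1,\dots,\xi_d$ is the identity. An m-accretive operator having these functions as zeros vanishes identically.*

*Proof.* By Corollary 2 with $u=1$ and $v=\xi_1$, the set $Fix(S)$ is a linear subspace. By Lemma 4(ii) it contains all polynomials, which are dense in $E$. For an m-accretive operator, apply this to its resolvent. $\square$

**Remark 1.** Theorem 1 differs from the situation in $L_p$ and has the following limits.

(a) The analogues of Corollaries 1 and 3 fail in $L_p(\Omega)$, where pointwise truncations are nonexpansive.

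(b) The theorem reduces the nonlinear problem to linear projections and retracts of $\ell_p$. Lemmas 3 and 4 constrain the linear part, but we do not list its possibilities geometrically for each domain.

(c) The proof uses truncations and the zero-order term in (2.1). It does not cover $W^{m,p}$ with $m\ge2$, or the norm $\|\nabla u\|_p$ on $W_0^{1,p}$.

## 4 Examples

*Example 1.* Both terms in (3.1) occur in $W^{1,p}(0,1)$. For disjointly supported unit vectors $e_i$, coordinatewise truncation retracts $W$ onto $K=\{\sum a_ie_i\in W:0\le a_i\le1\}$.

For the linear part, one can take the functions that are even about $1/2$. There are also examples without symmetry. Fix $0<t<1$ and let $h$ minimize $\int_t^1(|h|^p+|h'|^p)$ subject to $h(t)=1$. Put $Pu=u$ on $(0,t]$ and $Pu=u(t)h$ on $(t,1)$. Then $P$ is a contractive linear projection.

*Example 2.* Theorem 1 can fail for $p=4$. We use the norm $\|u\|^4=\int(u^4+|\nabla u|^4)$ on a plane annulus, with the Euclidean gradient. Consider
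$$r(1-3y^2)y'=3-r^4-3y^2+(3y-2)(y^3-y). \tag{4.1}$$
At $r_*=3^{1/4}$, the solution with $y(r_*)=0$ has $y'(r_*)=0$ and $y''(r_*)<0$. Hence a solution with a small positive value at $r_*$ has zeros $r_0<r_*<r_1$. Let $\Omega=\{r_0<|\xi|<r_1\}$, and let $h>0$ solve $rh'=yh$.

In polar coordinates put $w_\alpha=h(r)\cos(\phi-\alpha)$. The functional $Jw_0$ annihilates all angular modes except possibly $\cos\phi$ and $\cos3\phi$. Moreover,
$$\langle k(r)\cos3\phi,Jw_0\rangle=\frac\pi4\int_{r_0}^{r_1}\Big[h^3k+\Big(h'^2-\frac{h^2}{r^2}\Big)\Big(h'k'+\frac{3hk}{r^2}\Big)\Big]r\,dr.$$
This vanishes after integration by parts, by (4.1) and $h'(r_0)=h'(r_1)=0$. Rotation invariance now gives
$$Jw_\alpha=\cos\alpha\,Jw_0+\sin\alpha\,Jw_{\pi/2}.$$

Let $P$ project onto $Y={\rm span}(w_0,w_{\pi/2})$ along $\ker Jw_0\cap\ker Jw_{\pi/2}$. Then $\|Px\|^4=\langle x,JPx\rangle\le\|x\|\|Px\|^3$, so $P$ is contractive, as in Calvert's criterion [6].

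The norm of $Y$ is Euclidean, so its unit disc is a bounded nonexpansive retract of $W^{1,4}(\Omega)$. However, $w_{\pi/2}/w_0=\tan\phi$ has nonzero gradient. The disc therefore lies in no translate of a closed span of disjointly supported functions.
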